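# Exchangeable species sampling priors with latent reinforcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized Ottawa sequence (GOS), each observation either starts a cluster or copies an earlier observation, with probabilities that are set by a latent process and ignore the clusters already formed. Such sequences, and the Beta-GOS in particular, were proposed as models for non-exchangeable data. We ask when they are exchangeable, and which of the usual nonparametric priors they can generate. With no assumption on the law of the latent process, we prove that a GOS is exchangeable if and only if, for every $n$, its first $n$ reinforcements are exchangeable given that the first $n$ observations are distinct. The resulting class is infinite-dimensional. A homogeneous normalized completely random measure with Laplace exponent $\psi$ belongs to it if and only if $\psi'\circ\psi^{-1}$ is completely monotone. A Gibbs-type prior belongs to it if and only if it generates infinitely many clusters. The law of the latent process is unique, and for normalized random measures we give it explicitly. We also show that the number of clusters of an exchangeable GOS grows at least logarithmically.

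AMS CLASSIFICATION: Primary 60G09; secondary 60G57, 62F15

## 1 Introduction

A discrete nonparametric prior is often specified by saying how the next observation is allocated to a cluster. Under the Dirichlet process $DP(\theta,G_0)$, observation $n+1$ is a fresh draw from $G_0$ with probability $\theta/(\theta+n)$, and otherwise it copies a uniformly chosen predecessor (Blackwell and MacQueen, 1973). This choice can be made without looking at the current partition. The other standard priors seem to behave differently. For the two-parameter Poisson-Dirichlet process $PD(\sigma,\theta)$ (Pitman, 2006) and for Gibbs-type priors (Gnedin and Pitman, 2006), the chance of a fresh draw depends on the number $K_n$ of distinct values in $X(n)=(X_1,\dots,X_n)$. For normalized completely random measures (Regazzini et al., 2003; James et al., 2009), it usually depends on the cluster sizes as well.

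Bassetti et al. (2010) extended the Blackwell-MacQueen scheme in another direction. They keep the allocation blind to the partition, but let it depend on a latent process. Their generalized Ottawa sequences can be written as

$$
P\{X_{n+1}\in\cdot\mid X(n),V\}=\frac{G_0(\cdot)+\sum_{j=1}^nV_j\,\delta_{X_j}(\cdot)}{1+V_1+\dots+V_n},\qquad n\ge0, \tag{1}
$$

where $V=(V_n)_{n\ge1}$ is a sequence of non-negative random reinforcements with an arbitrary joint law. Airoldi et al. (2014) built a Bayesian model, the Beta-GOS, on a choice of $V$ driven by independent Beta variables, and contrasted its clustering with that of the $DP$ and the $PD$. Every GOS is conditionally identically distributed in the sense of Berti et al. (2004). Airoldi et al. remark that exchangeability holds only in exceptional cases, and they exhibit the Dirichlet process as one. It is natural to ask what the exceptions are.

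Exchangeability has been characterized for several prediction rules that are explicit functions of the data. See Fortini et al. (2000), Hansen and Pitman (2000), Lee et al. (2013) and, for measure-valued Pólya urns, Sariev and Savov (2024). These results do not settle the question for (1), where the rule given the data alone is an average over the posterior law of $V$. The closest work we know concerns random trees. Affine preferential attachment trees are weighted recursive trees whose weights are built from independent Beta variables (Berger et al., 2014; Bloem-Reddy and Orbanz, 2017; Sénizergues, 2021, Theorem 1). The subtrees attached to the root of such a tree form a two-parameter Chinese restaurant process (Dong et al., 2006). Together, these facts show that the $PD$ is also a GOS. They provide a two-parameter family of examples, but no converse.

In this paper, we give a necessary and sufficient condition for the exchangeability of an arbitrary GOS, and we determine exactly which homogeneous normalized random measures and which Gibbs-type priors have the form (1). The main difficulty is necessity, because the partition of $n$ observations reveals only finitely many moments of the latent process. We use instead a statistic of the whole sequence, namely the number of new species found before a given observation is repeated.

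In Section 2, we show that these counts identify the law of $V$. Section 3 contains the characterization of exchangeability (Theorem 2) and its consequence for the growth of $K_n$. In Section 4, we state the criterion for normalized random measures (Theorem 4), and extend it to Poisson-Kingman and Gibbs-type priors. Section 5 returns to the Beta-GOS, and Section 6 lists some open questions. The proofs are collected in the Appendix.

## 2 Generalized Ottawa sequences and their return counts.

Throughout, $G_0$ is a non-atomic probability measure on a Polish space. The distinct values of $X=(X_n)_{n\ge1}$ are then i.i.d. from $G_0$, independently of $V$ and of the partition generated by the ties. We say that a prior *is a GOS* if a sequence sampled from it has the same law as some sequence defined by (1). Set $T_0=1$ and

$$
T_n=1+V_1+\dots+V_n,\qquad r_n=\frac1{T_n},\qquad W_n=\frac{T_{n-1}}{T_n}\in(0,1]. \tag{2}
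$$

Then $r_n=W_1\cdots W_n$, and the coefficient of $\delta_{X_j}$ in (1) is $(1-W_j)\prod_{i=j+1}^nW_i$. This is the parametrization of Airoldi et al. (2014), and the Beta-GOS is the case of independent $W_n\sim\mathrm{Beta}(\alpha_n,\beta_n)$. We do not assume independence until Section 5.

Given $V$, the increments $K_{i+1}-K_i$ are independent Bernoulli variables with means $r_i$. Hence, almost surely, $K_n$ is bounded on $\{\sum_i r_i<\infty\}$, whereas

$$
K_n\sim\sum_{i<n}r_i\qquad\text{on }\Big\{\sum_i r_i=\infty\Big\}. \tag{3}
$$

Our results are expressed through the law of the first $n$ reinforcements on the event that there are no ties,

$$
\mu_n(B)=P\{(V_1,\dots,V_n)\in B,\ K_n=n\}=E\big[r_1\cdots r_{n-1}\,\mathbb I\{(V_1,\dots,V_n)\in B\}\big]. \tag{4}
$$

We write $\hat\mu_n(s)=\int e^{-s_1v_1-\dots-s_nv_n}\mu_n(dv)$ for its Laplace transform.

On $\{K_n=n\}$, and for $j\le n$, define the *return count* $N_{n,j}$ as the number of new species that appear after time $n$ and before the first repetition of $X_j$. If $X_j$ is never repeated, all the new species after time $n$ are counted. Let $0=\eta_0<\eta_1<\eta_2<\cdots$ be the arrival times of a unit rate Poisson process.

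**Proposition 1.** *Let $X$ be a GOS such that $K_n\to\infty$ almost surely.*

*(a) For all $n\ge 1$ and all integers $d_1,\dots,d_n\ge0$,*

$$
P\{K_n=n,\ N_{n,1}\ge d_1,\dots,N_{n,n}\ge d_n\}=E\big[\hat\mu_n(\eta_{d_1},\dots,\eta_{d_n})\big]. \tag{5}
$$

*(b) The law of $X$ determines the law of $V$.*

The useful feature of (5) is that the reinforcements after time $n$ do not appear in it. They affect how long one waits for a repetition, but not how many new species are found in the meantime. For $n=1$, the formula reads $P\{N_{1,1}\ge d\}=E[W_1^d]$. For exchangeable sequences, $N_{1,1}$ is the classical search cost in the heaps, or move-to-front, problem (Kingman, 1975; Donnelly, 1991).

## 3 Exchangeability and clustering behavior.

Our first main result is the following.

**Theorem 2.** *For any GOS, the following statements are equivalent.*

*(a) $X$ is exchangeable.*

*(b) Every $\mu_n$ is symmetric. That is, $(V_1,\dots,V_n)$ is exchangeable conditionally on $X_1,\dots,X_n$ being distinct.*

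*(c) For every $n$, given the unordered values of $V_1,\dots,V_n$ and given $(V_i)_{i>n}$, each arrangement of those values has probability proportional to $T_1\cdots T_{n-1}$.*

*If they hold, then $K_n\to\infty$ almost surely, and the law of $V$ is determined by that of $X$.*

By (c), large reinforcements must tend to come early, with a bias that is prescribed exactly. In particular, exchangeability of $V$ is not the relevant condition. If both $V$ and $X$ are exchangeable, then (4) with $n=2$ forces $(1+V_1)^{-1}=(1+V_2)^{-1}$ almost surely, so that all the reinforcements coincide.

For a simple example, fix $x>0$, let $P\{J=j\}=x(1+x)^{-j}$ for $j\ge1$, and set $V_n=x\,\mathbb I\{J=n\}$. Then $\mu_n\{v_j=x\}=x(1+x)^{-n}$ for each $j\le n$, so (b) holds. The partition has one cluster of frequency $x/(1+x)$, and all its other clusters are singletons.

The bias in (c) limits how slowly clusters can accumulate.

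**Proposition 3.** *For an exchangeable GOS, $T_n/n$ converges almost surely to a finite random variable $\ell\ge0$, and*

$$
\frac{K_n}{\log n}\longrightarrow\frac1\ell\in(0,\infty]\qquad\text{almost surely.}
$$

Thus the logarithmic growth of the Dirichlet process is the slowest possible. No exchangeable prior with $K_n=o(\log n)$ is a GOS, although non-exchangeable Beta-GOS sequences can have bounded $K_n$ (Airoldi et al., 2014, Proposition 1).

A second restriction concerns the limiting frequency $\tilde P_j$ of the $j$-th cluster in order of appearance. The event $\{N_{1,1}=j-1\}$ says that $X_1$ is the $j$-th distinct value of $(X_2,X_3,\dots)$. By de Finetti's theorem, it has probability $E[\tilde P_j]$. Therefore every exchangeable GOS satisfies

$$
E[\tilde P_j]=E\big[(1-W_1)W_1^{j-1}\big],\qquad j\ge1, \tag{6}
$$

so its mean frequencies are a mixture of geometric sequences.

## 4 Normalized random measures as Ottawa sequences

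### 4.1 The criterion.

Let $\rho$ be a measure on $(0,\infty)$ with infinite total mass and $\int\min(1,x)\rho(dx)<\infty$. Let $\xi=\sum_aJ_a\delta_{Z_a}$, where the $J_a$ are the points of a Poisson process with intensity $\rho$ and the $Z_a$ are independent draws from $G_0$. Write $|\xi|$ for the total mass. The prior $\xi/|\xi|$ is a homogeneous normalized completely random measure. Define

$$
\psi(u)=\int(1-e^{-ux})\rho(dx),\qquad U=\psi^{-1},\qquad g(t)=\psi'(U(t))=\frac1{U'(t)}. \tag{7}
$$

Here $\psi$ is an increasing bijection of $[0,\infty)$, and $g$ is smooth and positive on $(0,\infty)$ and decreases to zero. By Bernstein's theorem, $g$ is completely monotone if and only if $g(t)=\int e^{-tv}F(dv)$ for some positive measure $F$.

**Theorem 4.**

*(a) The prior $\xi/|\xi|$ is a GOS if and only if $g$ is completely monotone.*

*(b) In that case, the unique law of the reinforcements is obtained as follows. Let $\tau_0=0$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard exponential variables. For $n=1,2,\dots$, set*

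$$
\tau_n=\tau_{n-1}+\frac{\varepsilon_n}{T_{n-1}}\qquad\text{and draw}\qquad V_n\sim\frac{e^{-\tau_nv}F(dv)}{g(\tau_n)}. \tag{8}
$$

*(c) Every non-zero measure $F$ on $(0,\infty)$ whose Laplace transform is finite on $(0,\infty)$ arises from some $\rho$.*

The recursion (8) never looks at the data. Once it has been run, all observations choose whom to copy independently of one another. The dependence of the usual prediction rule on $K_n$ and on the cluster sizes is then due entirely to learning about $V$.

### 4.2 Examples.

In what follows, $b=(1-\sigma)/\sigma$ for $0<\sigma<1$, and the $\gamma_n$ are independent $\mathrm{Gamma}(b,1)$ variables.

(i) For the Dirichlet process, $\psi(u)=\theta\log(1+u)$ and $g(t)=\theta e^{-t/\theta}$. Hence $V_n=1/\theta$, as expected.

(ii) For the normalized stable process, $\psi(u)=u^\sigma$ and $g(t)=\sigma t^{-b}$. Hence $V_n=\gamma_n/\tau_n$.

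(iii) For the normalized generalized gamma process, $\psi(u)=c\{(1+u)^\sigma-1\}$ and $g(t)=c\sigma(1+t/c)^{-b}$. Hence $V_n=\gamma_n/(c+\tau_n)$.

(iv) The criterion holds whenever $U'$ is a Bernstein function, since its reciprocal is then completely monotone. This covers the first passage subordinator of every spectrally negative Lévy process that has unbounded variation and does not drift to $-\infty$.

(v) The generalized Dirichlet process of Regazzini et al. (2003) with $\rho(dx)=\theta x^{-1}(e^{-x}+e^{-2x})dx$ is *not* a GOS, for any $\theta>0$. Indeed, $\psi(u)=\theta\log\{(1+u)(1+u/2)\}$ gives

$$
g(t)=\sqrt2\,\theta\,e^{-t/(2\theta)}\big(1+\tfrac18e^{-t/\theta}\big)^{1/2}.
$$

By the binomial series, this is the Laplace transform of a finite signed measure with a negative atom at $5/(2\theta)$. Here $K_n\sim2\theta\log n$, so the growth condition in Proposition 3 is not sufficient.

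### 4.3 Poisson-Kingman and Gibbs-type priors.

Let $h>0$ satisfy $E[h(|\xi|)]=1$. Reweighting the law of $\xi$ by $h(|\xi|)$ and then normalizing gives a Poisson-Kingman prior (Pitman, 2003).

An exchangeable partition is of Gibbs type if each partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has probability $c_{n,k}\prod_i\omega_{n_i}$, for some non-negative weights $(c_{n,k})$ and $(\omega_m)$.

**Proposition 5.**

*(a) Suppose that $\psi$ is regularly varying at infinity with positive index. Then, for any $h$ as above, the Poisson-Kingman prior is a GOS if and only if $g$ is completely monotone.*

*(b) A Gibbs-type prior is a GOS if and only if $K_n\to\infty$ almost surely.*

## 5 Consequences for the Beta-GOS.

The size of the class found above is due to dependence among the $W_n$. With independent weights, Theorem 2 leaves only the examples mentioned in the Introduction.

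**Proposition 6.** *A GOS with independent $W_1,W_2,\dots$ is exchangeable in exactly the following cases.*

*(a) $W_n=1$ for all $n$. Then $X$ is i.i.d. from $G_0$.*

*(b) $W_n=(\theta+n-1)/(\theta+n)$ for some $\theta>0$. Then the prior is $DP(\theta,G_0)$.*

*(c) For some $0<\sigma<1$ and $\theta>-\sigma$,*

$$
W_n\sim\mathrm{Beta}\Big(\frac{\theta+\sigma+n-1}{\sigma},\ \frac{1-\sigma}{\sigma}\Big). \tag{9}
$$

*Then the prior is $PD(\sigma,\theta)$.*

The weights (9) are those of Sénizergues (2021, Theorem 1), for a root of fitness $\theta/\sigma$ and other vertices of fitness $(1-\sigma)/\sigma$. The content of the proposition is that nothing else occurs.

The default specification of Airoldi et al. (2014), $\alpha_n=n+\theta-1$ and $\beta_n=1$, is not on this list. It does converge to an exchangeable sequence under the shift, and Theorem 4 shows that the limit is again a GOS. Let $L$ be the Lambert function, defined by $L(u)e^{L(u)}=u$ for $u\ge0$.

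**Proposition 7.** *Let $X$ be the Beta-GOS with $\alpha_n=n+\theta-1$ and $\beta_n=1$, and let $\gamma\sim\mathrm{Gamma}(\theta,1)$. As $m\to\infty$, $(X_{m+1},X_{m+2},\dots)$ converges in law to an exchangeable sequence. Given $\gamma$, its prior is the normalized random measure with $\psi=\gamma L$. The limit is the GOS whose reinforcements are*

$$
V_n=\frac1\gamma+\frac{\varepsilon_n'}{\gamma+\tau_n},
$$

*where $\tau_n$ is updated as in (8) and the $\varepsilon_n'$ are further independent standard exponential variables.*

The Lambert function was found for exponential reinforcement of finitely many colors by Krenn et al. (2016).

## 6 Concluding remarks.

We have shown that the exchangeable members of the GOS family are described by a single symmetry of their reinforcements, and that they include many of the priors in common use. For these priors, the latent weights are intrinsic, in the sense that their law can be recovered from the return counts.

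Two questions remain open. First, Theorem 2 is a complete criterion in terms of $V$, but we have a complete criterion in terms of the prior only for the classes of Section 4. For a general prior, it is necessary that the return counts have the form (5) for some positive measures $\mu_n$. We do not know whether this is sufficient. Second, the laws of $V$ that satisfy Theorem 2 form a convex set, and we have not identified its extreme points.

## References

Airoldi E.M., Costa T., Bassetti F., Leisen F. and Guindani M. (2014) Generalized species sampling priors with latent Beta reinforcements. *J. Amer. Statist. Assoc.*, 109, 1466–1480. arXiv:1012.0866.

Aldous D.J. (1985) Exchangeability and related topics. *Lecture Notes in Math.*, 1117, 1–198.

Athreya K.B. and Karlin S. (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 39, 1801–1817.

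Bassetti F., Crimaldi I. and Leisen F. (2010) Conditionally identically distributed species sampling sequences. *Adv. in Appl. Probab.*, 42, 433–459.

Berger N., Borgs C., Chayes J.T. and Saberi A. (2014) Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.*, 42, 1–40.

Bergeron F., Flajolet P. and Salvy B. (1992) Varieties of increasing trees. *Lecture Notes in Comput. Sci.*, 581, 24–48.

Berti P., Pratelli L. and Rigo P. (2004) Limit theorems for a class of identically distributed random variables. *Ann. Probab.*, 32, 2029–2052.

Blackwell D. and MacQueen J.B. (1973) Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1, 353–355.

Bloem-Reddy B. and Orbanz P. (2017) Preferential attachment and vertex arrival times. arXiv:1710.02159.

Darroch J.N. and Ratcliff D. (1971) A characterization of the Dirichlet distribution. *J. Amer. Statist. Assoc.*, 66, 641–643.

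Dong R., Goldschmidt C. and Martin J.B. (2006) Coagulation-fragmentation duality, Poisson-Dirichlet distributions and random recursive trees. *Ann. Appl. Probab.*, 16, 1733–1750.

Donnelly P. (1991) The heaps process, libraries, and size-biased permutations. *J. Appl. Probab.*, 28, 321–335.

Fortini S., Ladelli L. and Regazzini E. (2000) Exchangeability, predictive distributions and parametric models. *Sankhyā Ser. A*, 62, 86–109.

Gnedin A. and Pitman J. (2006) Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, 138, 5674–5685.

Hansen B. and Pitman J. (2000) Prediction rules for exchangeable sequences related to species sampling. *Statist. Probab. Lett.*, 46, 251–256.

James L.F., Lijoi A. and Prünster I. (2009) Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.*, 36, 76–97.

Kingman J.F.C. (1975) Random discrete distributions. *J. R. Stat. Soc. Ser. B*, 37, 1–22.

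Krenn D., Mahmoud H. and Ward M.D. (2016) The continuum Pólya-like random walk. arXiv:1608.01233.

Lee J., Quintana F., Müller P. and Trippa L. (2013) Defining predictive probability functions for species sampling models. *Statist. Sci.*, 28, 209–222.

Pitman J. (2003) Poisson-Kingman partitions. *IMS Lecture Notes Monogr. Ser.*, 40, 1–34.

Pitman J. (2006) *Combinatorial Stochastic Processes.* Lecture Notes in Math. 1875, Springer.

Regazzini E., Lijoi A. and Prünster I. (2003) Distributional results for means of normalized random measures with independent increments. *Ann. Statist.*, 31, 560–585.

Sariev H. and Savov M. (2024) Characterization of exchangeable measure-valued Pólya urn sequences. *Electron. J. Probab.*, 29.

Sénizergues D. (2021) Geometry of weighted recursive and affine preferential attachment trees. *Electron. J. Probab.*, 26. arXiv:1904.07115.

## A Appendix: Details of the proofs

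### A.1 Proof of Proposition 1

For a bounded continuous function $\phi$ on $[0,\infty)^n$ and integers $d_1,\dots,d_n\ge0$, set $\mathcal R\phi(d)=E[\phi(\eta_{d_1},\dots,\eta_{d_n})]$.

**Lemma 8.** *If $\mathcal R\phi=0$, then $\phi=0$.*

*Proof.* Take integers $m_1,\dots,m_n\ge0$ and put $d_j=\sum_{i\ge j}(m_i+1)$. The Poisson process has independent increments, so

$$
\mathcal R\phi(d)=\int_{(0,\infty)^n}\phi(y_1+\dots+y_n,\ y_2+\dots+y_n,\ \dots,\ y_n)\prod_{j=1}^n\frac{y_j^{m_j}e^{-y_j}}{m_j!}\,dy .
$$

Up to sign, these numbers are the Taylor coefficients at $(1,\dots,1)$ of the Laplace transform of the bounded function $y\mapsto\phi(y_1+\dots+y_n,\dots,y_n)$. That transform is analytic on $(0,\infty)^n$, so it vanishes identically. By uniqueness of Laplace transforms and continuity, $\phi=0$ on $\{s_1\ge\dots\ge s_n\}$. Since $\mathcal R$ commutes with permutations of the coordinates, the same holds for every other ordering. ∎

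*Proof of Proposition 1 (a).* By assumption, $\sum_i r_i=\infty$ almost surely. Condition on $V$ and on $\{K_n=n\}$. Call a time $i>n$ *relevant* if $X_i$ is a new species or is the first repetition of one of $X_1,\dots,X_n$. There are infinitely many relevant times.

Let $I\subset\{1,\dots,n\}$ be the set of indices not yet repeated before time $i$. Given the past, $X_i$ is new with probability $r_{i-1}$. For $j\in I$, it equals $X_j$ with probability $V_jr_{i-1}$, because the cluster of $X_j$ is still a singleton. The factor $r_{i-1}$ is common to all these probabilities, and $I$ changes only at relevant times. Hence the next relevant event is a new species, or the repetition of $j\in I$, with respective probabilities

$$
\frac1{1+\sum_{l\in I}V_l}\qquad\text{and}\qquad\frac{V_j}{1+\sum_{l\in I}V_l}.
$$

The relevant events therefore occur in the same order, in law, as the points of $(\eta_d)_{d\ge1}$ together with $n$ independent exponential times of rates $V_1,\dots,V_n$. A rate equal to zero gives an infinite time. In this representation, $N_{n,j}\ge d_j$ means that the $j$-th exponential time exceeds $\eta_{d_j}$. This happens for all $j$ with probability $E[\exp(-\sum_jV_j\eta_{d_j})\mid V]$. Integration against $\mu_n$ gives (5).

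*Proof of Proposition 1 (b).* The left side of (5) depends only on the law of $X$. By Lemma 8, it determines $\hat\mu_n$, and hence $\mu_n$. By (4), the law of $(V_1,\dots,V_n)$ is $T_1\cdots T_{n-1}\,\mu_n(dv)$. ∎

### A.2 Proof of Theorem 2

Put $f_1=1$ and

$$
f_m(v_1,\dots,v_m)=v_1(v_1+v_2)\cdots(v_1+\dots+v_{m-1}),\qquad m\ge2 .
$$

For a partition $\pi$ of $\{1,\dots,n\}$, let $f_\pi(v)=\prod_{B\in\pi}f_{|B|}(v_B)$, where $v_B$ lists the coordinates in $B$ by increasing index. Let $\Pi_n$ be the partition generated by $X(n)$. Multiplying the successive probabilities in (1) gives

$$
P\{\Pi_n=\pi\}=E[r_1\cdots r_{n-1}f_\pi(V)]=\int f_\pi\,d\mu_n. \tag{10}
$$

*(b) implies (a).* Let $\pi$ and $\pi'$ have the same block sizes. Some permutation maps the blocks of $\pi$ onto those of $\pi'$ and is increasing on each block. Thus $f_{\pi'}$ is $f_\pi$ with its arguments permuted. By (10) and the symmetry of $\mu_n$, the two partitions have the same probability. The cluster labels are i.i.d. and independent of the partition, so $X$ is exchangeable.

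*(a) implies (b).* We first show that $\sum_i r_i=\infty$ almost surely. Condition on a sequence $V$ with $\sum_i r_i<\infty$. Then $K_n$ is almost surely bounded. Moreover, $X_1$ is never repeated with probability $\prod_{i\ge1}(1-V_1r_i)$, which is positive because $V_1r_i<1$ for every $i$.

For an exchangeable sequence, these two events cannot occur together with positive probability. Indeed, given the directing measure, the sequence is i.i.d. and every atom is repeated. If $X_1$ is never repeated, then almost surely that measure has a non-zero diffuse part, and so $K_n\to\infty$. This proves the claim, and Proposition 1 applies.

A permutation of $X_1,\dots,X_n$ preserves the event $\{K_n=n\}$ and the times at which later species appear, and it permutes $N_{n,1},\dots,N_{n,n}$. By (5), $\mathcal R\hat\mu_n$ is symmetric in $d$. Apply Lemma 8 to the difference between $\hat\mu_n$ and any permuted version of it. It follows that $\hat\mu_n$, and hence $\mu_n$, is symmetric. The last assertion of the theorem follows from the claim and Proposition 1(b).

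*(b) is equivalent to (c).* Let $\nu_n$ be the law of the whole sequence $V$, weighted by $r_1\cdots r_{n-1}$. Statement (c) says that $\nu_n$ is invariant under permutations of the first $n$ coordinates. For $N\ge n$, the marginal of $\nu_n$ on the first $N$ coordinates is $T_n\cdots T_{N-1}\,\mu_N$. The factors $T_n,\dots,T_{N-1}$ are invariant under those permutations, so (b) implies (c). Taking $N=n$ gives the converse. ∎

### A.3 Proof of Proposition 3

For $n\ge2$, let $\mathcal E_n$ be the $\sigma$-field of events about $V$ that are invariant under permutations of $V_2,\dots,V_n$. These $\sigma$-fields decrease with $n$. Both $r_1$ and

$$
M_n=\frac{V_2+\dots+V_n}{n-1}
$$

are $\mathcal E_n$-measurable.

By Theorem 2(c), given $\mathcal E_n$, the arrangements of $V_2,\dots,V_n$ have probabilities proportional to $T_1\cdots T_{n-1}$. Fix $2\le j<n$ and pair the arrangements that differ by the transposition of positions $j$ and $n$. In each pair, the arrangement with the larger value in position $j$ has partial sums at least as large, so it is at least as likely. Hence $E[V_n\mid\mathcal E_n]\le E[V_j\mid\mathcal E_n]$.

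Averaging over $j=2,\dots,n$ gives $E[V_n\mid\mathcal E_n]\le M_n$. Since $(n-2)M_{n-1}=(n-1)M_n-V_n$, it follows that

$$
r_1M_n\le E[r_1M_{n-1}\mid\mathcal E_n],\qquad n\ge3 .
$$

By the symmetry of $\mu_2$, we have $E[r_1M_2]=E[r_1V_2]=E[r_1V_1]\le1$. Thus $(r_1M_n)$ is a non-negative integrable reverse submartingale, and it converges almost surely to a finite limit. As $r_1>0$, also $T_n/n$ has a finite limit $\ell$. Then $nr_n\to1/\ell$, and (3) completes the proof. ∎

### A.4 Proof of Theorem 4: sufficiency, and parts (b) and (c)

The construction is suggested by the equation $\psi'=g(\psi)$, which has the same form as the equation that counts increasing trees with weighted degrees (Bergeron et al., 1992).

**Lemma 9.** *Let $F$ be a positive measure on $[0,\infty)$ whose Laplace transform $g$ is finite on $(0,\infty)$. Define $g_1=g$ and $g_{m+1}=-g\,g_m'$. If $\pi$ has block sizes $n_1,\dots,n_k$, then for $t>0$*

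$$
\int f_\pi(v)\prod_{j=1}^ne^{-tv_j}F(dv_j)=\prod_{i=1}^kg_{n_i}(t).
$$

*In particular, every $g_m$ is non-negative.*

*Proof.* The integral factorizes over the blocks, so it suffices to consider one block of size $m$. The case $m=1$ is the definition of $g$. Assume the formula for $m$. Applying $-d/dt$ multiplies the integrand by $v_1+\dots+v_m$, which turns $f_m$ into $f_{m+1}$. Integrating over the additional variable $v_{m+1}$ multiplies the result by $g(t)$. ∎

Put $\kappa_m(u)=\int x^me^{-ux}\rho(dx)$ and

$$
k_n(t)=\frac{e^{-t}\,U(t)^{n-1}U'(t)}{(n-1)!}. \tag{11}
$$

Under the prior $\xi/|\xi|$, a partition with block sizes $n_1,\dots,n_k$ has probability

$$
\int_0^\infty\frac{u^{n-1}e^{-\psi(u)}}{(n-1)!}\prod_{i=1}^k\kappa_{n_i}(u)\,du=\int_0^\infty k_n(t)\prod_{i=1}^k\kappa_{n_i}(U(t))\,dt. \tag{12}
$$

The left side is the standard formula (Pitman, 2003; James et al., 2009), and the right side follows by setting $u=U(t)$.

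Suppose that $g$ is the Laplace transform of $F$, and generate $V$ by (8). On $0=t_0<t_1<\dots<t_n$, the law of $(\tau_j,V_j)_{j\le n}$ is

$$
\prod_{j=1}^nT_{j-1}\,e^{-T_{j-1}(t_j-t_{j-1})}\,e^{-t_jv_j}\,U'(t_j)\,dt_j\,F(dv_j).
$$

Summation by parts gives

$$
\sum_{j=1}^n\{T_{j-1}(t_j-t_{j-1})+t_jv_j\}=t_nT_n .
$$

Divide the joint law by $T_1\cdots T_{n-1}$ and integrate out $t_1,\dots,t_{n-1}$, which contribute $U(t_n)^{n-1}/(n-1)!$. We obtain

$$
\mu_n(dv)=\int_0^\infty k_n(t)\prod_{j=1}^n\big\{e^{-tv_j}F(dv_j)\big\}\,dt .
$$

By (10) and Lemma 9, this GOS has $P\{\Pi_n=\pi\}=\int k_n\prod_ig_{n_i}\,dt$. Now $\kappa_1=\psi'=g\circ\psi$ and $\kappa_{m+1}=-\kappa_m'$, so $\kappa_m=g_m\circ\psi$ by induction. The partition probabilities therefore agree with (12). This proves sufficiency in (a). Together with the uniqueness in Theorem 2, it proves (b).

For (c), let $g$ be the Laplace transform of the given $F$. It is positive and decreases to zero, so $U(t)=\int_0^tds/g(s)$ is a bijection of $[0,\infty)$. Its inverse $\psi$ satisfies $\psi'=g\circ\psi$. The same induction gives $(-1)^{m-1}\psi^{(m)}=g_m\circ\psi\ge0$. Hence $\psi$ is a Bernstein function with $\psi(0)=0$, $\psi'(\infty)=0$ and $\psi(\infty)=\infty$. By the Lévy-Khintchine formula, it has the form (7) with $\rho$ of infinite mass. ∎

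### A.5 Proof of Theorem 4: necessity

We first compute the return counts of a normalized random measure, with no assumption on $g$.

**Lemma 10.** *Let $X$ be sampled from $\xi/|\xi|$, and put*

$$
\phi_n(s)=\int_0^\infty k_n(t)\prod_{j=1}^ng(t+s_j)\,dt,\qquad s\in[0,\infty)^n .
$$

*Then $\phi_n$ is bounded and continuous, and the left side of (5) equals $\mathcal R\phi_n(d)$. Moreover, almost surely, $K_n\sim\psi(u_n)$ for some random sequence $u_n\sim n/|\xi|$.*

*Proof.* Given $\xi$, sample each atom $a$ at the points of an independent Poisson process of rate $J_a$. Read in time order, the sampled values have the law of $X$.

Record, for each atom, its first and second sampling times. By the marking theorem, these pairs form a Poisson process. For $u'\ge u$, its intensity gives the set $du\times(u',\infty)$ the mass

$$
du\int xe^{-xu'}\rho(dx)=\psi'(u')\,du .
$$

After the time change $t=\psi(u)$, $t'=\psi(u')$, this mass becomes $\{g(t')/g(t)\}\,dt$. Thus the transformed first times $t_1<t_2<\cdots$ form a unit rate Poisson process. Given them, the transformed second times $t_j'$ are independent, with survival functions $g(t')/g(t_j)$ for $t'\ge t_j$.

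The event in (5) is $\{t_j'>t_{n+d_j}\text{ for all }j\le n\}$. Its probability is

$$
E\Big[\prod_{j=1}^n\frac{g(t_{n+d_j})}{g(t_j)}\Big].
$$

The vector $(t_1,\dots,t_n)$ has density $e^{-t_n}$ on $0<t_1<\dots<t_n$, and $(t_{n+d}-t_n)_{d\ge0}$ is an independent copy of $(\eta_d)_{d\ge0}$. Using $1/g=U'$ and integrating out $t_1,\dots,t_{n-1}$, we get $\mathcal R\phi_n(d)$.

In particular, $\phi_n(0)=P\{K_n=n\}\le1$. Since $g$ decreases, $\phi_n$ is bounded by one, and it is continuous by dominated convergence. Finally, let $u_n$ be the time of the $n$-th draw. The law of large numbers for Poisson processes gives $u_n\sim n/|\xi|$ and $K_n=\#\{j:t_j\le\psi(u_n)\}\sim\psi(u_n)$. ∎

Now suppose that $\xi/|\xi|$ is a GOS. Proposition 1 and Lemmas 8 and 10 give $\hat\mu_n=\phi_n$ for all $n$. The identity for $n=1$ says only that a certain average of translates of $g$ is completely monotone. We use the identity for $n=2$ to remove the average.

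*Step 1: three preliminary facts.* Write $\mu=\mu_1$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put $e_s(v)=e^{-sv}$, and let $\mathcal D$ be the real linear span of $\{e_s:s\ge0\}$. By uniqueness of Laplace transforms, $\mathcal D$ is dense in $L^2(\mu)$. For $\varphi=\sum_lc_le_{s_l}\in\mathcal D$, define

$$
\Lambda\varphi(t)=\sum_lc_l\,g(t+s_l),\qquad t>0 .
$$

By linearity, the identities for $n=1$ and $n=2$ give

$$
\int_0^\infty k_1\,\Lambda\varphi\,dt=\int\varphi\,d\mu, \tag{13}
$$

$$
\int_0^\infty k_2\,(\Lambda\varphi)^2\,dt=\int\varphi(v_1)\varphi(v_2)\,\mu_2(dv)\le\int\varphi(v_1)^2\,\mu_2(dv)\le\|\varphi\|^2. \tag{14}
$$

The first inequality in (14) uses the Cauchy-Schwarz inequality and the symmetry of $\mu_2$. The second uses (4) and $r_1\le1$.

By Proposition 3 and the last part of Lemma 10, there is $c>0$ such that $\psi(u)\ge c\log u$ for large $u$. Therefore

$$
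C:=\int_1^\infty\frac{k_1(t)^2}{k_2(t)}\,dt=\int_{U(1)}^\infty e^{-\psi(u)}\frac{du}u<\infty. \tag{15}
$$

*Step 2: $g$ is the Laplace transform of a signed density with respect to $\mu$.* Fix $a>0$. The function $k_2$ is bounded away from zero on $[a,2a]$. By (14), the functional $\varphi\mapsto\int_a^{2a}\Lambda\varphi\,dt$ is bounded for the norm $\|\cdot\|$. Hence there is $H_a\in L^2(\mu)$ such that

$$
\int_a^{2a}g(t+s)\,dt=\int e_sH_a\,d\mu,\qquad s\ge0. \tag{16}
$$

Put $\chi_a(v)=\int_a^{2a}e^{-tv}dt$. For $a'>0$, integrating (16) over a further shift gives

$$
\int_{a'}^{2a'}\!\!\int_a^{2a}g(t+t'+s)\,dt\,dt'=\int e_s\,\chi_{a'}H_a\,d\mu .
$$

The left side is symmetric in $a$ and $a'$. Thus $\chi_{a'}H_a=\chi_aH_{a'}$ $\mu$-almost everywhere. With $H=H_1/\chi_1$, this says that $H_a=\chi_aH$ for every $a$.

We have $a\,e_{2a}\le\chi_a\le a$. The lower bound shows that $e_sH\in L^2(\mu)$ for every $s>0$. Divide (16) by $a$ and let $a\downarrow0$. Dominated convergence yields

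$$
g(s)=\int e^{-sv}H(v)\,\mu(dv),\qquad s>0. \tag{17}
$$

*Step 3: the density is non-negative.* By (17), for $\varphi\in\mathcal D$,

$$
\Lambda\varphi(t)=\int e_t\,\varphi\,H\,d\mu .
$$

We use this formula to define $\Lambda\varphi$ for every $\varphi\in L^2(\mu)$. Convergence of $\varphi$ in $L^2(\mu)$ implies pointwise convergence of $\Lambda\varphi$. By density and Fatou's lemma, the bound $\int k_2(\Lambda\varphi)^2dt\le\|\varphi\|^2$ holds on all of $L^2(\mu)$.

For $t\le1$, we have $|\Lambda(e_1\varphi)(t)|\le\|e_1H\|\,\|\varphi\|$, and also $\int_0^1k_1\,dt\le U(1)$. For $t>1$, we use (15) and the Cauchy-Schwarz inequality. Together these give

$$
\int_0^\infty k_1\,|\Lambda(e_1\varphi)|\,dt\le\big\{U(1)\,\|e_1H\|+C^{1/2}\big\}\,\|\varphi\| .
$$

Consider the identity

$$
\int_0^\infty k_1\,\Lambda(e_1\varphi)\,dt=\int e_1\varphi\,d\mu .
$$

It holds on $\mathcal D$ by (13), and both sides are continuous in $\varphi$. It therefore holds on $L^2(\mu)$.

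Take $\varphi=\mathbb I\{H<0\}$. The left side is at most zero, while the right side equals $\int_{\{H<0\}}e^{-v}\mu(dv)$. Hence $\mu\{H<0\}=0$, and $g$ is completely monotone by (17). ∎

### A.6 Proof of Proposition 5

*(a)* Let $\sigma>0$ be the index of $\psi$. By Lemma 10,

$$
S:=\lim_nK_n/\psi(n)=|\xi|^{-\sigma}\qquad\text{almost surely.}
$$

Thus the laws of $X$ under the normalized prior and under the Poisson-Kingman prior are equivalent, with density $h(S^{-1/\sigma})$.

Suppose that either law is that of a GOS. By (3), $S=\lim_n\sum_{i<n}r_i/\psi(n)$ is then almost surely a function of $V$. Reweighting the joint law of $(V,X)$ by a function of $V$ changes the law of $V$ and preserves (1). So the other law is also that of a GOS, and Theorem 4 gives the result.

*(b)* Necessity is part of Theorem 2. For sufficiency, we use Theorem 12 of Gnedin and Pitman (2006). It states that a Gibbs partition of type $\sigma<1$ is a mixture of the partition into singletons and of the following:

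- for $\sigma<0$, partitions with finitely many blocks;
- for $\sigma=0$, the one-block partition and the $DP$ partitions with $0<\theta<\infty$;
- for $0<\sigma<1$, the one-block partition and the normalized stable partition conditioned on $S=\lim_nK_n/n^\sigma=s$, with $0<s<\infty$.

In the last case, $S$ has a strictly positive density on $(0,\infty)$ under the stable prior, and the conditional partition probabilities are continuous in $s$ (see also Pitman, 2003). The type $\sigma=1$ consists of the partition into singletons alone.

If $K_n\to\infty$ almost surely, the components with finitely many blocks have weight zero. The partition into singletons and the $DP$ partitions come from constant $V$, and a mixture of GOS laws is a GOS law. It remains to treat mixtures over $s\in(0,\infty)$ for $0<\sigma<1$.

If the mixing law has a strictly positive density, part (a) and Example (ii) show that the prior is a GOS. An arbitrary mixing law is a weak limit of such laws, and the partition probabilities converge by continuity in $s$. Along a subsequence, the corresponding laws of $W$ converge on the compact space $[0,1]^{\mathbb N}$, say to the law of $W^*$.

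Written in terms of $W$, rule (1) also makes sense when some weights vanish, and its partition probabilities are polynomials in finitely many $W_j$. So $W^*$ generates the limiting partition. On $\{W_n^*=0\}$ there are at most $n$ clusters, and hence this event has probability zero. Thus $W^*$ takes values in $(0,1]^{\mathbb N}$ and defines a GOS. ∎

### A.7 Proof of Proposition 6

*Necessity.* The argument is a moment version of the neutrality characterization of the Dirichlet distribution (Darroch and Ratcliff, 1971).

Fix $n\ge1$ and condition on $\{K_{n+1}=n+1\}$. This weights the law of $W$ by $\prod_{i\le n}W_i^{n+1-i}$. Under the conditional law, $A=W_n$ and $B=W_{n+1}$ are independent, $A$ has the size-biased law of $W_n$, and $B$ keeps its original law. By Theorem 2, the vector

$$
(y_0,y_1,y_2)=\frac{(T_{n-1},V_n,V_{n+1})}{T_{n+1}}=\big(AB,\ (1-A)B,\ 1-B\big)
$$

has a law that is symmetric in its last two coordinates. In particular, $W_n=1$ almost surely if and only if $W_{n+1}=1$ almost surely. If this happens for some $n$, we are in case (a).

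Otherwise, for $k\ge0$ put

$$
c_k=1-\frac{E[A^{k+1}]}{E[A^k]}\in(0,1),\qquad q_k=\frac{E[B^{k+1}]}{E[B^k]},\qquad z_k=c_k-c_{k+1}+c_kc_{k+1}.
$$

The identity $E[y_0^ky_1]=E[y_0^ky_2]$ reads $c_kq_k=1-q_k$, so $q_k=1/(1+c_k)$. Expanding the squares, we then find

$$
E[A^k(1-A)^2]=z_k\,E[A^k],\qquad E[B^k(1-B)^2]=q_kq_{k+1}z_k\,E[B^k].
$$

After division by $E[A^k]E[B^k]\,q_kq_{k+1}q_{k+2}$, the identity $E[y_0^ky_1^2y_2]=E[y_0^ky_1y_2^2]$ becomes $z_kc_{k+2}=c_kz_{k+1}$. Hence

$$
\frac{z_k}{c_kc_{k+1}}=1+\frac1{c_{k+1}}-\frac1{c_k}
$$

does not depend on $k$. So $1/c_k=1/c_0+k\delta$ for some $\delta$, and $\delta\ge0$ because every $c_k$ is positive.

If $\delta=0$, the moments show that $A$ and $B$ are constants. If $\delta>0$, put $b=1/\delta$ and $a=b(1/c_0-1)$. Then

$$
1-c_k=\frac{a+k}{a+b+k},\qquad q_k=\frac{a+b+k}{a+2b+k},
$$

so $A\sim\mathrm{Beta}(a,b)$ and $B\sim\mathrm{Beta}(a+b,b)$. Undoing the size bias shows that $a>1$ and $W_n\sim\mathrm{Beta}(a-1,b)$.

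Consecutive pairs overlap, so the same alternative holds for all $n$. In the first, the $V_n$ are deterministic, and they are equal by symmetry. This is case (b). In the second, $W_n\sim\mathrm{Beta}(\alpha_n,b)$ with a common $b$ and $\alpha_{n+1}=\alpha_n+b+1$. This is (9), with $\sigma=1/(1+b)$ and $\theta=\sigma(\alpha_1-1)$.

*Sufficiency.* Cases (a) and (b) are immediate. In case (c), the density of $V_j$ given the earlier reinforcements is a constant multiple of $T_{j-1}^{\alpha_j}v_j^{b-1}T_j^{-\alpha_j-b}$. Let $F(dv)=v^{b-1}dv/\Gamma(b)$. Since $\alpha_{j+1}-\alpha_j-b=1$ and $\alpha_n+b=(\theta+n)/\sigma$, we get

$$
\mu_n(dv)\ \propto\ T_n^{-(\theta+n)/\sigma}\prod_{j=1}^nF(dv_j)\ \propto\ \int_0^\infty t^{(\theta+n)/\sigma-1}e^{-t}\prod_{j=1}^n\big\{e^{-tv_j}F(dv_j)\big\}\,dt .
$$

For this $F$, the recursion in Lemma 9 gives $g_m(t)=\sigma^{1-m}(1-\sigma)^{(m-1)}t^{1-m/\sigma}$, where $(x)^{(m)}$ is the rising factorial. By (10), up to a factor that does not depend on $\pi$,

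$$
P\{\Pi_n=\pi\}\ \propto\ \sigma^k\,\Gamma(\theta/\sigma+k)\prod_{i=1}^k(1-\sigma)^{(n_i-1)} .
$$

This is the partition law of $PD(\sigma,\theta)$. ∎

### A.8 Proof of Proposition 7

Let $\omega_1,\omega_2,\dots$ be standard exponential variables, independent of each other and of $\gamma$, and put $R_n=\gamma+\omega_1+\dots+\omega_n$. The ratios $R_{n-1}/R_n$ are independent $\mathrm{Beta}(n+\theta-1,1)$ variables. So the Beta-GOS is the scheme in which $G_0$ has weight $\gamma$ and observation $n$ has weight $\omega_n$.

Condition on $\gamma$ and embed the scheme in continuous time, as in Athreya and Karlin (1968). Clusters are founded at the points $\zeta_1<\zeta_2<\cdots$ of a Poisson process of rate $\gamma$, and each observation is copied at a rate equal to its weight. There is no explosion, since $\sum_n1/R_n=\infty$.

The weight $Q(t)$ of a cluster of age $t$ starts from a standard exponential value. It jumps at rate $Q(t)$, by standard exponential amounts. Hence $e^{-t}Q(t)$ is a martingale with mean one and variance at most $1+\int_0^\infty2e^{-s}ds$. Let $Y$ be its limit, so that $E[Y]=1$.

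Let $X_k^*$ be the label of the $k$-th cluster, and let $(Q_k,Y_k)$ be the corresponding independent copies of $(Q,Y)$. By Doob's inequality, $\sum_ke^{-\zeta_k}\sup_te^{-t}Q_k(t)$ has finite mean. Dominated convergence then gives, almost surely and in total variation,

$$
e^{-t}\Big\{\gamma G_0+\sum_{\zeta_k\le t}Q_k(t-\zeta_k)\,\delta_{X_k^*}\Big\}\longrightarrow\xi:=\sum_ke^{-\zeta_k}Y_k\,\delta_{X_k^*}.
$$

The limit is a homogeneous completely random measure with Laplace exponent $\gamma\lambda$, where

$$
\lambda(u)=\int_0^u\big(1-E[e^{-xY}]\big)\frac{dx}x .
$$

Within a cluster, the direct copies of the founder arrive at a rate $\omega$ that is standard exponential, and each of them starts an independent copy of $Q$. The same convergence, with $\omega$ in place of $\gamma$, gives

$$
E[e^{-uY}]=E[e^{-\omega\lambda(u)}]=\frac1{1+\lambda(u)} .
$$

Thus $u\lambda'=\lambda/(1+\lambda)$, with $\lambda(u)\sim u$ as $u\downarrow0$. Integration gives $\lambda e^\lambda=u$, that is, $\lambda=L$.

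Since $L$ is unbounded, $|\xi|>0$ almost surely, and the measures in (1) converge almost surely to $\xi/|\xi|$. When the predictive distributions of a sequence converge almost surely, its shifts converge in law to the exchangeable sequence directed by the limit (Aldous, 1985, Lemma 8.2). This proves the convergence and identifies the prior.

Finally, for $\psi=\gamma L$ we have $U(t)=(t/\gamma)e^{t/\gamma}$, and

$$
g(t)=\frac{\gamma^2e^{-t/\gamma}}{\gamma+t}=\int_{1/\gamma}^\infty e^{-tv}\,\gamma^2e^{-\gamma(v-1/\gamma)}\,dv .
$$

This function is completely monotone. The law of $V_n$ in (8) is that of $1/\gamma$ plus an exponential variable of rate $\gamma+\tau_n$. Applying Theorem 4 for each value of $\gamma$, and then mixing over $\gamma$, completes the proof. ∎
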